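# Barycentric Innovations of a Stationary Process: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almarza showed that a stationary, square-integrable process whose conditional laws given the past are regular can be transported invertibly onto an iid sequence. The law of this sequence is the Wasserstein barycenter of those conditional laws. The sequence is also the equilibrium of a game in which an adversary summarizes the past by a contractive recurrence. In dimension two or more, the original proof of invertibility rests on Ma's theorem that the barycenter is absolutely continuous.

We prove the whole result, under the same hypotheses, without any regularity theory for barycenters. If the barycentric variable and the covariate did not determine the observation, adding a small random sign to the barycentric variable would preserve independence and lower the cost. We also solve in closed form a recurrence that stores the entire past, which removes the descriptive set theory from that part of the argument.

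## 1 INTRODUCTION

### 1.1 Background

An innovation for a process $(x_t)$ is a random variable that is independent of the past $x_{<t}=(x_{t-1},x_{t-2},\dots)$ and that, together with the past, determines $x_t$. Rosenblatt's transformation [13] is the classical example. Innovations are far from unique, and Almarza [3] uses optimal transport to select one. He takes the variable closest to $x_t$ among all those independent of the past. Nothing in this definition requires that $x_t$ be recoverable, so recoverability has to be proved.

We begin with a single observation. Let $x$ be a square-integrable random vector in $\mathbb R^d$, let $z$ be a covariate with values in a Polish space, and let $P_z$ be the conditional law of $x$ given $z$. Call a square-integrable random vector $y$ *feasible* if it is independent of $z$. We allow $y$ to live on an extension of the probability space, so only the joint law of $(x,y,z)$ matters. Following [16], consider the two problems

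$$V(x\mid z):=\inf_{y\text{ feasible}}\mathbb E\|x-y\|^2, \tag{1.1}$$

$$\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\mathbb E\big[W_2^2(P_z,\mu)\big]. \tag{1.2}$$

Here $\mathcal P_2(\mathbb R^d)$ is the set of laws with finite second moment, and $W_2^2(\nu,\mu)$ is the least mean squared distance over couplings of $\nu$ and $\mu$. A solution of (1.2) is a *barycenter* of the laws $P_z$.

### 1.2 The barycentric formulation

Call a law on $\mathbb R^d$ *regular* if it is atomless when $d=1$ and absolutely continuous when $d\ge2$. The result of [3] has a static part and a dynamic part. The static part is [3, Theorem 2].

**Theorem 1.** Suppose that $P_z$ is regular for almost every $z$. Then (1.1) has an almost surely unique solution $y^*$, its law $\mu^*$ is the unique solution of (1.2), and the two problems have the same value. There are Borel maps $T$ and $S$ such that

$$y^*=T(x,z),\qquad x=S(y^*,z)\qquad\text{a.s.} \tag{1.3}$$

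For almost every $z$, the map $T(\cdot,z)$ is the unique optimal transport map from $P_z$ to $\mu^*$. The map $S(\cdot,z)$ is its inverse up to null sets and pushes $\mu^*$ forward to $P_z$.

In [3] the inverse is obtained by showing that $\mu^*$ is regular and then solving the transport problem in the opposite direction. For $d=1$ regularity comes from a quantile formula. For $d\ge2$ it comes from Ma's theorem [11, Theorem 5.1], which extends work of Agueh and Carlier [1] and of Kim and Pass [10]. That theorem is the deepest ingredient of the argument. Its proof goes through finite families of measures, a Hessian identity, displacement functionals and a compactness argument in Souslin spaces. We will construct $S$ directly, and we neither use nor prove the regularity of $\mu^*$.

For the dynamic part, let $(x_t)_{t\in\mathbb Z}$ be strictly stationary and square-integrable. A one-sided process is first extended to $\mathbb Z$, and $\sigma$-algebras are compared modulo null sets. The covariate is now a state $h_t\in\mathbb R^m$, for a fixed $m\ge1$, which obeys

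$$h_t=G(x_{t-1},h_{t-1}). \tag{1.4}$$

**Definition 2** ([3, Definition 9])**.** The class $\mathcal G$ consists of the Borel maps $G:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ for which some Borel $\Lambda:\mathbb R^d\to(0,\infty)$ satisfies:

- **C1.** $\|G(x,h)-G(x,h')\|\le\Lambda(x)\|h-h'\|$ for all $x,h,h'$.
- **C2.** The numbers $a_n=\mathbb E\big[\|G(x_0,0)\|^2\prod_{k=1}^n\Lambda(x_k)^2\big]$, $n\ge0$, are finite, and $\limsup_n a_n^{1/n}<1$.
- **C3.** $\limsup_n\mathbb E\big[\prod_{k=1}^n\Lambda(x_k)^2\big]^{1/n}<1$.

Writing $h_t^G$ for the stationary solution of (1.4), the game is

$$\max_{G\in\mathcal G}\ \min_{y_t\perp\!\!\!\perp h_t^G}\mathbb E\|x_t-y_t\|^2. \tag{1.5}$$

A solution consists of an optimal $G$ and, for each $t$, an optimal response $y_t$ to it.

**Assumption A.** The conditional law $P(x_t\in\cdot\mid x_{<t})$ is almost surely regular.

The main theorem collects Lemma 10, Theorem 11, Observation 12 and Lemma 13 of [3].

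**Theorem 3.** Let $(x_t)$ be stationary and square-integrable.

(a) For each $G\in\mathcal G$, equation (1.4) has a unique stationary, square-integrable solution $h_t^G$.

(b) Some $G\in\mathcal G$ satisfies $\sigma(h_t^G)=\sigma(x_{<t})$, even when $m=1$. This $G$ is optimal, and the value of (1.5) is $V(x_t\mid x_{<t})$.

(c) Under Assumption A, all solutions of (1.5) have the same process $(y_t^*)$. This process is iid, each $y_t^*$ is independent of $x_{<t}$, and the law of $y_t^*$ is the unique barycenter of the laws $P(x_t\in\cdot\mid x_{<t})$. For every optimal $G$,

$$y_t^*=T^G(x_t,h_t^G),\qquad x_t=S^G(y_t^*,h_t^G)\qquad\text{a.s.},$$

where $T^G$ and $S^G$ do not depend on $t$ and are mutually inverse transport maps as in Theorem 1.

### 1.3 Outline of the paper

Section 2 proves Theorem 1. Its main step is Lemma 4, which replaces the regularity theory in all dimensions at once. Section 3 proves Theorem 3, and Section 4 compares the argument with earlier work. Three classical lemmas are proved in Appendix A.

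Besides basic measure theory, including disintegration and Prokhorov's theorem, we use one textbook fact without proof.

*Measurable selection* [14, Corollary 5.22]. If $z\mapsto P_z\in\mathcal P_2(\mathbb R^d)$ is measurable and $\mu\in\mathcal P_2(\mathbb R^d)$, then an optimal coupling of $P_z$ and $\mu$ can be chosen to depend measurably on $z$.

## 2 THE BARYCENTER PROBLEM FOR A FIXED COVARIATE

### 2.1 A motivating example: a scale model

Let $x=z\epsilon$, where $z>0$ and the noise $\epsilon$ is symmetric, atomless and independent of $z$. This is one step of a GARCH model with volatility $z$. The variable $y=0$ is feasible, and no function of $y$ improves on it. However, $\xi=\operatorname{sgn}x$ is a fair sign independent of $z$. Hence $\delta\xi$ is feasible, and for small $\delta>0$,

$$\mathbb E(x-\delta\xi)^2=\mathbb Ex^2-2\delta\,\mathbb E|x|+\delta^2<\mathbb Ex^2 .$$

The randomness in $x$ that $(y,z)$ leaves undetermined has been used to lower the cost. In general there is no symmetry to exploit, but we can create one by comparing $x$ with a copy of itself.

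### 2.2 The general case

The following lemma makes no assumption on the laws $P_z$.

**Lemma 4.** If $y$ solves (1.1), then $x=S(y,z)$ a.s. for some Borel map $S$.

*Proof.* Extend the space by a vector $x'$ such that $x$ and $x'$ are conditionally iid given $(y,z)$. Fix a unit vector $e$, and let $\xi\in\{-1,1\}$ be the sign of $\langle e,x-x'\rangle$, with ties decided by an independent fair coin. Exchanging $x$ with $x'$ and reversing the coin shows that

$$(x,\xi,y,z)\overset{d}{=}(x',-\xi,y,z). \tag{2.1}$$

In particular, $\xi$ is a fair sign independent of $(y,z)$. Since $y$ is independent of $z$, the variables $\xi,y,z$ are mutually independent. Thus $y+\delta\xi e$ is feasible for every $\delta>0$.

By (2.1) we also have $\mathbb E[\xi\langle e,y\rangle]=0$ and

$$2\,\mathbb E[\xi\langle e,x\rangle]=\mathbb E[\xi\langle e,x-x'\rangle]=\mathbb E|\langle e,x-x'\rangle|.$$

The optimality of $y$ therefore gives

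$$0\le\mathbb E\|x-y-\delta\xi e\|^2-\mathbb E\|x-y\|^2=\delta^2-\delta\,\mathbb E|\langle e,x-x'\rangle|.$$

Divide by $\delta$, let $\delta\to0$, and let $e$ run through a basis. We obtain $x=x'$ a.s. Since $\mathbb E\|x-x'\|^2=2\,\mathbb E\|x-\mathbb E[x\mid y,z]\|^2$, we may take $S(y,z)=\mathbb E[x\mid y,z]$. ∎

### 2.3 Existence, uniqueness and the forward map

The rest of Theorem 1 follows from two classical facts. The first is the quadratic case of [16, Theorem 1]; see also [7]. The second is the elementary part of Brenier's theorem [5, 6].

**Lemma 5.** Problem (1.1) has a solution and has the same value as (1.2). The barycenters are exactly the laws of the solutions of (1.1). If $y$ is a solution with law $\mu$, then for almost every $z$ the conditional law $\gamma_z$ of $(x,y)$ is an optimal coupling of $P_z$ and $\mu$.

*Proof.* See Appendix A.1. ∎

**Lemma 6.** Let $\nu,\mu\in\mathcal P_2(\mathbb R^d)$, with $\nu$ regular. Under any optimal coupling of $\nu$ and $\mu$, the conditional law of the second coordinate given the first is almost surely a point mass.

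*Proof.* See Appendix A.2. ∎

*Proof of Theorem 1.* Let $y$ be any solution of (1.1), and let $K(x,z;\cdot)$ be its conditional law given $(x,z)$. For almost every $z$ we have $\gamma_z=P_z(dx)K(x,z;dy)$. By Lemmas 5 and 6, $K$ is almost surely a point mass. Hence $y=T(x,z)$, where $T$ is a Borel version of $\mathbb E[y\mid x,z]$.

If $\tilde y=\tilde T(x,z)$ is another solution, choose between $y$ and $\tilde y$ by a fair coin independent of $(x,z)$. The result is feasible and has the same cost, so it too is a function of $(x,z)$. This forces $y=\tilde y$ a.s. Thus the solution $y^*$ is unique, and by Lemma 5 its law $\mu^*$ is the only barycenter. In the same way, Lemma 6 applied to the average of two optimal couplings of $P_z$ and $\mu^*$ shows that they coincide. So $T(\cdot,z)$ is the only optimal map.

Lemma 4 completes (1.3). Given $z$, the vectors $x$ and $y^*$ have laws $P_z$ and $\mu^*$. Conditioning (1.3) on $z$ therefore shows that $T(\cdot,z)$ and $S(\cdot,z)$ are inverse to each other almost everywhere, and that $S(\cdot,z)_\#\mu^*=P_z$. ∎

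## 3 THE ADVERSARIAL GAME

### 3.1 A recurrence that stores the past

The game is well defined by the usual backward iteration for random contractions [9].

**Lemma 7.** For $G\in\mathcal G$, equation (1.4) has a unique stationary, square-integrable solution. It has the form $h_t^G=H(x_{<t})$ for a Borel map $H$ that does not depend on $t$.

*Proof.* See Appendix A.3. ∎

To store the past in one real number we interleave digits, as in [3]. At each step the digit in position $n$ moves to position $2n$, and the new observation is recorded in the odd positions. Every positive integer is uniquely a power of two times an odd number, so nothing is overwritten.

**Lemma 8.** For $m=1$ there is a $G\in\mathcal G$ such that every stationary solution of (1.4) satisfies $\sigma(h_t)=\sigma(x_{<t})$.

*Proof.* For $A\subseteq\{1,2,\dots\}$ write $[A]=\sum_{n\in A}4^{-n}$ and $2A=\{2n:n\in A\}$. If $n$ is the first integer at which $A$ and $A'$ differ, then

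$$\big|[A]-[A']\big|\ge\tfrac23\,4^{-n},\qquad \big|[2A]-[2A']\big|\le\tfrac43\,4^{-2n}\le\tfrac13\,4^{-n}.$$

By the first bound, each digit $\mathbf 1_{\{k\in A\}}$ is a continuous function of $[A]$. By both bounds, the $\frac12$-Lipschitz function $\psi(h)=\inf_A\big([2A]+\frac12|h-[A]|\big)$ satisfies $\psi([A])=[2A]$. This is McShane's extension [12].

List the balls of $\mathbb R^d$ with rational center and radius as $B_1,B_2,\dots$, and set

$$O(x)=\{2j-1:x\in B_j\},\qquad G(x,h)=[O(x)]+\psi(h).$$

This map is Borel and $G(\cdot,0)$ is bounded, so $G\in\mathcal G$ with $\Lambda=\frac12$. The set

$$A_t=\{2^k(2j-1):\ k\ge0,\ j\ge1,\ x_{t-1-k}\in B_j\}$$

is the disjoint union of $O(x_{t-1})$ and $2A_{t-1}$. Hence $[A_t]$ is a bounded stationary solution of (1.4). Any stationary solution $h_t$ equals it, because $|h_t-[A_t]|\le2^{-n}(|h_{t-n}|+1)\to0$ in probability. Finally, the digits of $[A_t]$ are exactly the indicators of the events $\{x_s\in B_j\}$ with $s<t$, and these events generate $\sigma(x_{<t})$. ∎

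For $m>1$ we run this recurrence in the first coordinate and set the other coordinates to zero.

### 3.2 The equilibrium

*Proof of Theorem 3.* Part (a) is Lemma 7.

For (b), the inner minimum in (1.5) is attained by Lemma 5. Put $V=V(x_t\mid x_{<t})$. Since $h_t^G$ is a function of $x_{<t}$, every variable independent of $x_{<t}$ is independent of $h_t^G$. Thus $V(x_t\mid h_t^G)\le V$ for every $G\in\mathcal G$, with equality for the map of Lemma 8.

For (c), apply Theorem 1 with $z=x_{<t}$, which takes values in the Polish space $(\mathbb R^d)^{\mathbb N}$. We obtain $y_t^*=T(x_t,x_{<t})$, whose law is the unique barycenter $\mu^*$. By stationarity, $T$ and $\mu^*$ do not depend on $t$. Each $y_t^*$ is independent of $x_{<t}$, and all the earlier $y_s^*$ are functions of $x_{<t}$. The sequence is therefore iid.

Now let $G$ be any optimal map. The variable $y_t^*$ is independent of $h_t^G$ and has cost $V=V(x_t\mid h_t^G)$, so it is an optimal response to $G$. The law of $x_t$ given $h_t^G$ is the mixture of the laws $P(x_t\in\cdot\mid x_{<t})$ over the conditional law of $x_{<t}$ given $h_t^G$. A mixture of regular laws is regular, so Theorem 1 also applies with $z=h_t^G$. It shows that $y_t^*$ is the only optimal response, and it supplies $T^G$ and $S^G$. These maps do not depend on $t$ because the law of $(x_t,h_t^G)$ does not. ∎

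Lemma 4 also identifies the optimal recurrences, even when Assumption A fails.

**Corollary 9.** A map $G\in\mathcal G$ is optimal if and only if $P(x_t\in\cdot\mid h_t^G)=P(x_t\in\cdot\mid x_{<t})$ a.s.

*Proof.* If the conditional laws agree, so do the values, by Lemma 5. Conversely, let $G$ be optimal, and let $y$ solve (1.1) for $x=x_t$ and $z=x_{<t}$, with law $\mu$. Then $y$ also solves (1.1) for $z=h_t^G$, so $x_t=S(y,h_t^G)$ by Lemma 4. Since $y$ is independent of $x_{<t}$, the law of $x_t$ given $x_{<t}$ is $S(\cdot,h_t^G)_\#\mu$, which depends only on $h_t^G$. ∎

## 4 CONCLUSION AND CONNECTIONS TO EXISTING LITERATURE

The statements of Theorems 1 and 3 come from [3]. The main change in the proof is that invertibility becomes a first-order condition for (1.1). It no longer passes through the regularity of the barycenter, and the proof needs no convex potentials, quantile formulas or approximation by finite families.

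Lemma 4 has several predecessors. Anderes, Borgwardt and Miller [4, Lemma 1] proved that transport from a barycenter does not split mass, for finitely many finitely supported measures. They vary one term of a finite average, which requires that term to carry positive weight. This is not available when the covariate is the past of a process satisfying Assumption A. Xu and Strohmer [15, Lemma 5.2] obtain $\sigma(y^*,z)=\sigma(x,z)$ for absolutely continuous conditional laws.

Two other works are closer in method. Delbaen and Majumdar [8] perturb a solution to $y+\delta f(y)$ and deduce that $\mathbb E[x\mid y]=y$. They also record a lower bound on the size of $y$ that implies Lemma 4 when $y$ is constant. Alfonsi and Jourdain [2] show that $W_2^2(\cdot,\nu)$ is differentiable in the sense of Lions exactly where the optimal coupling is unique and given by a map. The principle that split mass is visible to first order is thus known. We are not aware of an earlier use of the sign in (2.1) to exploit it for an arbitrary covariate.

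In Section 3, both the interleaving of digits and the comparison of an arbitrary state with the full past are Almarza's. His construction identifies $\mathbb R^d$ with a Cantor set by the Borel isomorphism theorem and proves a Lipschitz bound in two cases. It then shows that stationary solutions lie on that set, and inverts the recurrence by Souslin's theorem. In Lemma 8 the digits record a generating family of events and the solution is written down explicitly, so two geometric series suffice.

The averaging argument for uniqueness and the arguments in the appendix are standard. The closed-form examples, duality criteria and numerical work of [3] are separate from Theorems 1 and 3, and we have not treated them.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 5

Let $y_n$ be a minimizing sequence for (1.1). Its second moments are bounded and the law of $(x,z)$ is fixed, so the laws of $(x,y_n,z)$ are tight. A weak limit point has the same $(x,z)$-marginal. Its $(y,z)$-marginal is a product, being a limit of products. The cost is continuous and nonnegative, so its integral is weakly lower semicontinuous. The limit point is therefore a solution.

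If $y$ is feasible with law $\mu$, then $\gamma_z$ couples $P_z$ and $\mu$ for almost every $z$, and

$$\mathbb E\big[\|x-y\|^2\mid z\big]\ge W_2^2(P_z,\mu)\qquad\text{a.s.} \tag{A.1}$$

Conversely, given $\mu\in\mathcal P_2(\mathbb R^d)$, select optimal couplings of $P_z$ and $\mu$ measurably and use them as the conditional laws of $(x,y)$ given $z$. This defines a feasible $y$ with law $\mu$ and with equality in (A.1).

Thus $\mathbb E[W_2^2(P_z,\mu)]$ is the least cost of a feasible variable with law $\mu$. This cost is attained exactly when almost every $\gamma_z$ is optimal. Minimizing over $\mu$ gives the remaining claims. ∎

### A.2 Proof of Lemma 6

Let $(x,y)$ and $(x',y')$ be independent samples from an optimal coupling $\gamma$, and put $\Delta=\langle x-x',y-y'\rangle$. Exchange $y$ and $y'$ on the event $\{\Delta<0\}$. This event is symmetric in the two samples, so each new pair still couples $\nu$ and $\mu$. The sum of the two costs changes by $2\,\mathbb E[\Delta\mathbf 1_{\{\Delta<0\}}]$, so optimality forces $\Delta\ge0$ a.s. By continuity, the support $\Gamma$ of $\gamma$ satisfies

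$$\langle a-a',b-b'\rangle\ge0\qquad\text{for all }(a,b),(a',b')\in\Gamma. \tag{A.2}$$

Fix a coordinate vector $e$ and rationals $p<q$. Let $N$ be the set of points $a$ for which $\Gamma$ contains both some $(a,b)$ with $\langle e,b\rangle\le p$ and some $(a,b')$ with $\langle e,b'\rangle\ge q$. This set is Borel, because projections of closed subsets of $\mathbb R^{2d}$ are $\sigma$-compact.

If $a$ and $a+se$ both belonged to $N$ with $s>0$, then (A.2) would give $s(p-q)\ge0$, which is false. So $N$ meets each line parallel to $e$ at most once. It has at most one point when $d=1$, and it is Lebesgue null by Fubini's theorem when $d\ge2$. In both cases $\nu(N)=0$.

There are countably many such sets $N$. For $a$ outside their union, at most one $b$ satisfies $(a,b)\in\Gamma$. Since $\gamma(\Gamma)=1$, the lemma follows. ∎

### A.3 Proof of Lemma 7

Set $h_t^{(0)}=0$ and $h_t^{(n+1)}=G(x_{t-1},h_{t-1}^{(n)})$, and write $L_{t,n}=\prod_{k=1}^n\Lambda(x_{t-k})$. Applying C1 $n$ times gives

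$$\|h_t^{(n+1)}-h_t^{(n)}\|\le L_{t,n}\,\|G(x_{t-n-1},0)\|.$$

By stationarity the right side has $L^2$ norm $a_n^{1/2}$, which is summable by C2. Hence $h_t^{(n)}$ converges almost surely and in $L^2$. The limit is a fixed Borel function of $x_{<t}$, so it is stationary. It satisfies (1.4) because $G(x,\cdot)$ is continuous.

If $h_t'$ is any stationary, square-integrable solution, then C1 gives $\|h_t'-h_t^{(n)}\|\le L_{t,n}\|h'_{t-n}\|$. By the Cauchy–Schwarz inequality and C3, the right side tends to zero in $L^1$. So $h_t'$ is the same limit. ∎
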